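\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\ND}{\mathscr N(\mathcal D)}
\newcommand{\mof}{\mathscr F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{center}
\textbf{NONLINEAR MINIMAX STATE OBSERVATION IN PERIODIC BOUNDARY VALUE PROBLEMS WITH INDEPENDENT SENSORS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} A solution of a linear periodic boundary value problem (BVP), with an unknown input of bounded energy, is observed by $N$ sensors. Their noises are independent, have zero mean and bounded mean energy, and are otherwise arbitrary. Zhuk, Demidenko and Nakonechniy found the best linear estimate of a linear functional of the solution. We minimize the guaranteed mean-square error over all measurable estimates. If the total signal-to-noise ratio is at most $1/5$, we find the exact error and a minimax estimate. It is an explicit polynomial in the observations, determined by a reweighted BVP. For $N\ge3$ identical sensors and any noise level, we bound the gain over linear estimates from both sides by powers of one curvature index. For identical sensors and an input bound known only to lie in a given interval, we find the resulting loss of accuracy up to absolute constants. In that setting the gain over linear estimates can be arbitrarily large, already for $N=2$.

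\section*{Problem statement}

Let $A,B,H_1,\dots,H_N$ be continuous matrix functions on $[0,\omega]$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $\mathbb L_2(0,\omega)$, a prime for transposition, and $M$ for expectation. Call a pair $(x,f)$ \emph{admissible} if $f\in\mathbb L_2$, $x$ is absolutely continuous, and
\begin{equation}\label{bvp}
\dot x(t)-A(t)x(t)=B(t)f(t),\qquad x(0)=x(\omega).
\end{equation}
The solutions with $f=0$ form a finite-dimensional space $\ND$. The observations are
\[
y_j=H_jx+\eta_j,\qquad j=1,\dots,N,
\]
where the $\eta_j$ are random elements of $\mathbb L_2$ such that
\begin{equation}\label{noise}
\eta_1,\dots,\eta_N\ \text{are independent},\qquad M\eta_j=0,\qquad M\|\eta_j\|^2\le1 .
\end{equation}
Other noise levels are absorbed into the $H_j$. The symbols $H,y,\eta$ denote the stacked objects, so $\|Hx\|^2=\sum_j\|H_jx\|^2$. The sensors are \emph{identical} if $H_1=\dots=H_N$; this describes, for instance, a periodic regime recorded over $N$ periods. We estimate $\ell(x):=\ip\ell x$, where $\ell(\cdot)\in\mathbb L_2$.

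\begin{dfn}
An \emph{estimate} is any real Borel function $\delta(y)$. Its \emph{guaranteed error} under the input bound $q>0$ is
\[
\sigma_q(\delta):=\sup M[\ell(x)-\delta(y)]^2,
\]
where the supremum is over admissible pairs with $\|f\|^2\le q$ and all noises satisfying \eqref{noise}. The \emph{minimax error} is $\hat\sigma:=\inf_\delta\sigma_1(\delta)$, and an estimate attaining it is \emph{minimax}. The infimum of $\sigma_q$ over linear estimates $\ip uy$ is denoted by $R(q)$.
\end{dfn}

For $N=1$ and linear estimates this is the problem of \cite{ZDN}. Its solution applies to every $N$, because
\begin{equation}\label{linerr}
\sigma_q(\ip u\cdot)=q\sup_{\|f\|\le1}[\ell(x)-\ip u{Hx}]^2+\|u\|^2 .
\end{equation}
Let $\mof$ consist of the $\ell$ that vanish on $\{x\in\ND:Hx=0\}$. By \cite{ZDN}, the BVP
\begin{equation}\label{ham}
\dot z=-A'z+H'Hp-\ell,\quad \dot p=Ap+BB'z,\quad z(0)=z(\omega),\quad p(0)=p(\omega)
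\end{equation}
is solvable exactly for $\ell\in\mof$. In that case $R(1)=\ell(p)$, and the best linear estimate has $\hat u=Hp$. For $\ell\notin\mof$ every estimate has infinite error, since $\ell$ is unbounded on a line of indistinguishable solutions. If $R(1)=0$, then $\hat\sigma=0$. \emph{From now on we assume $\ell\in\mof$ and $R(1)>0$.}

Later work covers general boundary conditions \cite{NPS}, operator equations \cite{Z} and several observations of a periodic system \cite{NP}. Its mean-square estimates are again sought among affine ones. Osipenko \cite{O} allows all methods, for multipliers observed with a pointwise variance bound and without independence, and finds a linear optimum.

The closest results on nonlinear estimates concern Gaussian noise. There linear estimates can be improved \cite{SS}, but by a factor of at most $5/4$ \cite{IK,D}. Since \eqref{noise} allows Gaussian noises along the $H_jp$, that bound gives $\hat\sigma\ge\frac45R(1)$ here too. A hyperbolic tangent is minimax for a normal mean in a short interval \cite{CS}, and the typical cost of not knowing the class of signals is logarithmic \cite{L,BL,CL}. The estimates below need only the two moments in \eqref{noise}, and the results hold for finite $N$.

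\section*{Main results}

For $\tau\in\mathbb R^N$ put $t_j=\sqrt{1+\tau_j^2}$ and $\kappa_j=\arsinh\tau_j$. With sums over $\eps\in\{-1,1\}^N$, define
\[
\varphi(\tau):=\frac{1}{2^Nt_1\cdots t_N}\sum_\eps\sech(\eps\cdot\kappa),\qquad
\Psi_\tau(\zeta):=\sum_\eps\tanh(\eps\cdot\kappa)\prod_{j=1}^N\frac{1+\eps_j\zeta_j/t_j}2 .
\]

\begin{thm}\label{t1}
Suppose that $\|Hx\|^2\le\frac15\|f\|^2$ for all admissible pairs. Then
\begin{equation}\label{exact}
\hat\sigma=\max_{\|f\|\le1}\ \ell(x)^2\,\varphi(\|H_1x\|,\dots,\|H_Nx\|).
\end{equation}
Let $x^*$ attain the maximum. Put $\tau_j=\|H_jx^*\|$ and $v_j=H_jx^*/\tau_j$, with $v_j=0$ if $\tau_j=0$. Then
\begin{equation}\label{est}
\hat\delta(y)=\ell(x^*)\,\Psi_\tau\bigl(\ip{v_1}{y_1},\dots,\ip{v_N}{y_N}\bigr)
\end{equation}
is minimax. Moreover, $x^*=\pm p/\|B'z\|$ modulo $\ND$, where $(z,p)$ solves \eqref{ham} with $H'H$ replaced by $\sum_jc_jH_j'H_j$ for some numbers $c_j\in(0,5/4]$.
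\end{thm}

Thus \eqref{exact} reduces to a maximization over $N$ weights. For $N\le2$ we have $\varphi(\tau)=(1+|\tau|^2)^{-1}$, the function $\Psi_\tau$ is linear, and we recover the formulas of \cite{ZDN}.

\medskip
\textbf{Example 1.} Take $\dot x+x=f$, $\omega=1$, $\ell(t)\equiv1$, and three sensors $H_j\equiv\tau>0$. Here $\|x\|\le\|f\|$ and the solutions of \eqref{ham} are constant. For $\tau^2\le1/15$, Theorem~\ref{t1} gives $x^*\equiv1$ and
\[
\hat\sigma=\frac{1+3\tau^2}{(1+\tau^2)^2(1+4\tau^2)},\qquad\text{whereas}\qquad R(1)=\frac1{1+3\tau^2}.
\]
With $\zeta_j=\int_0^1y_j\,\mathrm dt$, the minimax estimate is
\[
a(\zeta_1+\zeta_2+\zeta_3)-c\,\zeta_1\zeta_2\zeta_3,\qquad
a=\frac{\tau(1+2\tau^2)}{(1+\tau^2)(1+4\tau^2)},\quad c=\frac{2\tau^3}{(1+\tau^2)^2(1+4\tau^2)}.
\]

These formulas remain valid up to $\tau^2=3/5$. Indeed, put $\theta=\tau\ell(x)\in[-\tau,\tau]$. By Lemma~\ref{l1} below, the error is at most
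\[
\theta^2(\tau^{-1}-3a+c\theta^2)^2+3(a-c\theta^2)^2+3c^2\theta^2+c^2 .
\]
For $\tau^2\le3/5$ we have $\tau^{-1}\ge3a$, so this is convex in $\theta^2$. At $\theta=\tau$ it equals the stated value of $\hat\sigma$. At $\theta=0$ it is no larger, because $12\tau^6+4\tau^6(1+\tau^2)^{-2}\le1+4\tau^2$. Lemma~\ref{l2} gives the matching lower bound. For $\tau^2=3/5$ the error falls from $5/14$ to $175/544$, that is, by almost $10\%$.

\medskip
At an arbitrary noise level, we compare the relative gain with a quantity that can be computed from the linear theory alone:
\[
\Delta:=1-\frac{\hat\sigma}{R(1)},\qquad
\chi:=-\frac1{2R(1)}\,\frac{\mathrm d^2R}{\mathrm dq^2}(1)\in[0,\tfrac14].
\]

\begin{thm}\label{t2}
Let $(z,p)$ solve \eqref{ham}.
\begin{enumerate}
\item[(a)] For any sensors, $0\le\Delta\le9\sqrt\chi$. If at most two of the $H_jp$ are nonzero, then $\Delta=0$.
\item[(b)] If $H$ vanishes on $\ND$ and at least three of the $H_jp$ are nonzero, then $\Delta>0$.
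\item[(c)] For $N\ge3$ identical sensors, with no condition on $\ND$,
\[
\chi^3/4000\le\Delta\le9\sqrt\chi .
\]
The exponent $3$ cannot be lowered.
\end{enumerate}
\end{thm}

So, along any sequence of problems with at least three identical sensors, the linear estimate is asymptotically minimax if and only if $\chi\to0$.

We next drop the assumption that the input bound is known. Suppose we know only that $1\le q\le\Lambda$. The loss of accuracy is measured by
\[
K(\Lambda):=\inf_\delta\sup_{1\le q\le\Lambda}\frac{\sigma_q(\delta)}{R(q)}.
\]
Let $K_{\rm lin}(\Lambda)$ be the same infimum over linear estimates. For integers $k\ge1$ put
\begin{equation}\label{Gam}
\Gamma_k(\Lambda):=\sup_{1\le q\le\Lambda}\ \sup_{\|f\|^2\le q}\
\frac{\ell(x)^2}{R(q)+R(1)\bigl(1+\|Hx\|^2/k\bigr)^k}.
\end{equation}

\begin{thm}\label{t3}
For any number $N\ge1$ of identical sensors and any $\Lambda\ge1$,
\[
\tfrac12\Gamma_N(\Lambda)\le K(\Lambda)\le816\,\Gamma_N(\Lambda),\qquad
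K_{\rm lin}(\Lambda)\ge\tfrac12\Gamma_1(\Lambda).
\]
\end{thm}

\begin{col}\label{c1}
Let the sensors be identical, and let $c_1q^\gamma\le R(q)\le c_2q^\gamma$ for $q\ge1$, where $0<\gamma<1$ and $c_1>0$. Then, with constants depending only on $c_1,c_2$,
\[
K(\Lambda)\asymp\bigl[1+N(\Lambda^{\gamma/N}-1)\bigr]^{1-\gamma},\qquad
K_{\rm lin}(\Lambda)\gtrsim\Lambda^{\gamma(1-\gamma)} .
\]
\end{col}

For fixed $N$, the exponent of the loss is therefore $\gamma(1-\gamma)/N$. For $N\ge\log\Lambda$ the loss is of order $(1+\log\Lambda)^{1-\gamma}$, which is the logarithmic behaviour known for Gaussian noise.

\medskip
\textbf{Example 2.} Let $\omega=2\pi$ and
\[
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad
H_j=N^{-1/2}\begin{pmatrix}1&0\end{pmatrix},\quad \ell(x)=\int_0^\pi x_2\,\mathrm dt=x_1(\pi)-x_1(0).
\]
Expanding $x_1$ in a Fourier series and using \eqref{Rq} below, we get
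\[
R(q)=\frac4\pi\sum_{k\ge1,\ k\ \rm odd}\frac q{q+k^4}\asymp q^{1/4}\qquad(q\ge1).
\]
If $q$ is known, Theorem~\ref{t2} applies with $\sqrt q\,B$ in place of $B$. By Riemann sums, the corresponding $\chi$ tends as $q\to\infty$ to
\[
\int_0^\infty\frac{s^4\,\mathrm ds}{(1+s^4)^3}\Big/\int_0^\infty\frac{\mathrm ds}{1+s^4}=\frac3{32}.
\]
Hence for $N\ge3$ the gain stays bounded away from zero as the signal grows. If $q$ is unknown, linear estimates lose a factor of order at least $\Lambda^{3/16}$. For fixed $N$ the optimal loss is of order $\Lambda^{3/(16N)}$.

\medskip
We do not determine $\hat\sigma$ exactly for general systems outside the range of Theorem~\ref{t1}. The numerical constants, and the exponent $1/2$ in Theorem~\ref{t2}, are not claimed to be sharp.

\section*{Proofs}

\textbf{The linear problem.} We first derive the facts from \cite{ZDN} in the form needed. The inputs for which \eqref{bvp} is solvable form a closed subspace of $\mathbb L_2$. By variation of constants, the solutions are $x=Gf+k$, where $G$ is a compact linear operator and $k\in\ND$. Identify admissible pairs that have the same $f$ and $Hx$, and denote a pair by its first entry. We obtain a Hilbert space $X$ with inner product
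\[
[x,\tilde x]:=\ip f{\tilde f}+\ip{Hx}{H\tilde x}.
\]

For a solution of \eqref{ham} with $\ell=0$, integrating the derivative of $z'p$ gives $Hp=0$ and $B'z=0$. So the Fredholm condition for \eqref{ham} is $\ell\in\mof$. Now let $(z,p)$ solve \eqref{ham}, and put $g=B'z$ and $\hat u=Hp$. The pair $(p,g)$ is admissible. Integrating the derivative of $z'x$ gives
\begin{equation}\label{riesz}
\ell(x)=\ip gf+\ip{\hat u}{Hx}=[p,x].
\end{equation}

By \eqref{linerr} and Cauchy's inequality, a linear estimate with finite error satisfies $\ell(x)^2\le\sigma_1(\ip u\cdot)[x,x]$. By \eqref{riesz}, the error of $\hat u$ is at most $[p,p]$. Thus $R(1)=[p,p]=\|g\|^2+\|\hat u\|^2$. Rescaling $B$ gives
\begin{equation}\label{Rq}
R(q)=\max_{x\in X\setminus\{0\}}\frac{\ell(x)^2}{\|f\|^2/q+\|Hx\|^2}.
\end{equation}

Define an operator $0\le C\le I$ on $X$ by $[Cx,\tilde x]=\ip{Hx}{H\tilde x}$. Then $[(I-C)x,\tilde x]=\ip f{\tilde f}$, and $R(q)=[(q^{-1}(I-C)+C)^{-1}p,p]$. Differentiating twice, we obtain
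\begin{equation}\label{chi}
\chi=[C(I-C)p,p]\big/[p,p].
\end{equation}

\medskip
\textbf{Two lemmas.} A polynomial is \emph{multi-affine} if it is affine in each variable separately. The first lemma is Hoeffding's variance decomposition \cite{Ho} for such polynomials.

\begin{lem}\label{l1}
Let $\zeta_1,\dots,\zeta_N$ be independent, with means $\theta_j$ and variances $s_j^2$. If $U$ is multi-affine, then
\[
MU(\zeta)^2=\sum_{S\subset\{1,\dots,N\}}(\partial_SU(\theta))^2\prod_{j\in S}s_j^2,\qquad\text{where }\ \partial_S=\prod_{j\in S}\partial_j .
\]
In particular, $MU(\zeta)^2$ depends only on the means and variances, and is nondecreasing in each variance.
\end{lem}

\begin{proof}
Expand $U$ at $\theta$. The products $\prod_{j\in S}(\zeta_j-\theta_j)$ are orthogonal.
\end{proof}

The next lemma uses two-point laws. For a single observation, such laws are known to minimize the triangular discrimination under given means and variances \cite{Ni}.

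\begin{lem}\label{l2}
Let $\tau\in\mathbb R^N$, and let $s=\pm1$ with equal probabilities. Given $s$, let $\zeta_j=t_j\eps_j$ be independent, where $P(\eps_j\mid s)=e^{s\kappa_j\eps_j}/(2t_j)$ for $\eps_j=\pm1$. Then $\zeta_j$ has conditional mean $s\tau_j$ and conditional variance $1$, and
\[
M(s\mid\zeta)=\Psi_\tau(\zeta),\qquad M[s-\Psi_\tau(\zeta)]^2=\varphi(\tau).
\]
Consequently, $\hat\sigma\ge\ell(x)^2\varphi(\|H_1x\|,\dots,\|H_Nx\|)$ for every admissible pair with $\|f\|\le1$.
\end{lem}

\begin{proof}
The moments follow from $\cosh\kappa_j=t_j$ and $\sinh\kappa_j=\tau_j$. The vector $\eps$ has probability $\cosh(\eps\cdot\kappa)/(2^N\prod_jt_j)$. Given $\eps$, the sign $s$ has mean $\tanh(\eps\cdot\kappa)=\Psi_\tau(\zeta)$ and variance $\sech^2(\eps\cdot\kappa)$. Averaging this variance gives $\varphi(\tau)$.

For the last claim write $H_jx=\tau_jv_j$ as in Theorem~\ref{t1}. Take the state $sx$ and the observations $y_j=\zeta_jv_j$. For each $s$ the noises satisfy \eqref{noise}, and the guaranteed error is at least the Bayes error.
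\end{proof}

Put $Z_j=\sum_{i\ne j}\eps_i\kappa_i$. Summing over $\eps_j$ in the definition of $\varphi$ gives
\begin{equation}\label{phi}
\varphi(\tau)=\prod_{i\ne j}\frac1{2t_i}\sum_{(\eps_i)_{i\ne j}}\frac{\cosh Z_j}{\cosh^2Z_j+\tau_j^2}.
\end{equation}
It follows that $\mu_j:=-\partial\log\varphi/\partial(\tau_j^2)$ lies in $(0,1]$. It also follows that $\varphi(\tau)=(1+|\tau|^2)^{-1}$ when at most two of the $\tau_j$ are nonzero.

\begin{proof}[\textbf{Proof of Theorem~\ref{t1}}]
We follow the idea of a hardest one-dimensional subproblem \cite{D}. The polynomial $\Psi_\tau$ is the multi-affine interpolant of the Bayes rule of Lemma~\ref{l2}; interpolation of this kind is used for bounded outcomes in \cite{Hu}. The task is to show that its error over the whole input ball is largest at $\pm x^*$. Put $h^2=1/5$.

\emph{Step 1: the maximizer.} By hypothesis $H$ vanishes on $\ND$, and hence so does $\ell$. Therefore $\ell(x)$ is a bounded functional of $f$, and each map $f\mapsto H_jx$ is compact. The objective in \eqref{exact} is weakly continuous on the unit ball, so it attains a positive maximum. Let $(x^*,f^*)$ be a maximizer, and rescale $\ell$ so that $\ell(x^*)=1$.

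The objective is differentiable, since $\partial_j\varphi=0$ where $\tau_j=0$. The Lagrange condition reads
\begin{equation}\label{lag}
\ell(x)=\alpha\ip{f^*}f+\sum_j\mu_j\ip{H_jx^*}{H_jx}\quad\text{for all admissible pairs},
\end{equation}
with $\alpha\ge0$, and $\alpha=0$ if $\|f^*\|<1$. Taking $x=x^*$ gives $\alpha\|f^*\|^2=1-\sum_j\mu_j\tau_j^2\ge4/5$. Hence $\|f^*\|=1$ and $4/5\le\alpha\le1$.

Put $c_j=\mu_j/\alpha$. Then \eqref{lag} says that $(\alpha x^*,\alpha f^*)$ satisfies \eqref{riesz} for the sensors $\sqrt{c_j}H_j$. Uniqueness of the Riesz representative proves the last assertion of the theorem.

\emph{Step 2: reduction to a polynomial.} Write $\Psi=\Psi_\tau$ and $\beta_j=\mu_j\tau_j\in[0,\tau_j]$. For $\|f\|\le1$ put $s=\ip{f^*}f$ and $\theta_j=\ip{v_j}{H_jx}$. Then $\ell(x)=\alpha s+\beta\cdot\theta$, and
\begin{equation}\label{geom}
|\tau|\le h,\qquad|\theta|\le h,\qquad|\theta-\tau|^2\le h^2\|f-f^*\|^2\le2h^2(1-s).
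\end{equation}
By Lemma~\ref{l1}, the error of \eqref{est} at this pair is at most
\[
F(s,\theta):=M[\alpha s+\beta\cdot\theta-\Psi(\theta+\xi)]^2,
\]
where the $\xi_j$ are any independent variables with mean $0$ and variance $1$. As $\Psi$ is odd, $F(-s,-\theta)=F(s,\theta)$, and we may assume $s\ge0$.

Apply Lemma~\ref{l2} with $\theta$ in place of $\tau$. It gives
\[
F(1,\theta)\ge(\alpha+\beta\cdot\theta)^2\varphi(\theta)\qquad(\theta\in\mathbb R^N),
\]
with equality at $\theta=\tau$, where $\alpha+\beta\cdot\tau=1$. The gradient of the right side at $\tau$ is $2\beta\varphi(\tau)+\nabla\varphi(\tau)=0$. Therefore
\begin{equation}\label{crit}
F(1,\tau)=\varphi(\tau),\qquad\nabla_\theta F(1,\tau)=0 .
\end{equation}

\emph{Step 3: bounds on a box.} Let $Q=\prod_j[-t_j,t_j]$; it contains the ball $|\theta|\le h$. A multi-affine function attains its extrema over $Q$ at vertices. At a vertex,
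\[
\partial_j\Psi=\frac{\tanh(Z_j+\kappa_j)-\tanh(Z_j-\kappa_j)}{2t_j}\in[0,\tau_j].
\]
Mixed derivatives are the corresponding double differences, and the second derivative of $\tanh$ is at most $4/(3\sqrt3)<0.8$ in absolute value. So $|\partial_i\partial_j\Psi|\le0.8\,\tau_i\tau_j$, while $\partial_j^2\Psi=0$. Thus on $Q$, for every unit vector $d\in\mathbb R^N$,
\begin{equation}\label{box}
|\Psi|\le1,\qquad|\beta-\nabla\Psi|\le h,\qquad|\partial_d^2\Psi|\le0.8h^2 .
\end{equation}

The random point $\zeta=\theta+\xi$ need not lie in $Q$. Nevertheless, for multi-affine $U,V$,
\begin{equation}\label{prod}
|MU(\zeta)V(\zeta)|\le e^{|\theta|^2}\max_Q|U|\,\max_Q|V| .
\end{equation}
To see this, interpolate both factors from the vertices. The expectation becomes
\[
\sum_{\eps,\tilde\eps}U\bigl((t_j\eps_j)_j\bigr)V\bigl((t_j\tilde\eps_j)_j\bigr)\prod_jk_j(\eps_j,\tilde\eps_j),\qquad
k_j(a,b)=\tfrac14M\Bigl(1+\frac{a\zeta_j}{t_j}\Bigr)\Bigl(1+\frac{b\zeta_j}{t_j}\Bigr).
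\]
The four values of $k_j$ sum to $1$. The two diagonal values are nonnegative, and the other two equal $(\tau_j^2-\theta_j^2)/(4t_j^2)$. So the absolute values sum to at most $1+\theta_j^2$, which proves \eqref{prod}.

\emph{Step 4: the global maximum.} For $|\theta|\le h$, \eqref{box} and \eqref{prod} give
\begin{align*}
\partial_d^2F(1,\theta)&=2M[d\cdot(\beta-\nabla\Psi(\zeta))]^2-2M[(\alpha+\beta\cdot\theta-\Psi(\zeta))\,\partial_d^2\Psi(\zeta)]\\
&\le2e^{h^2}\bigl(h^2+0.8h^2(2+h^2)\bigr)<7h^2 .
\end{align*}
By Taylor's formula, \eqref{crit} and \eqref{geom},
\[
F(1,\theta)\le\varphi(\tau)+7h^4(1-s)=\varphi(\tau)+0.28(1-s).
\]
Since $\Psi(0)=0$, \eqref{box} also gives $|\beta\cdot\theta-\Psi(\theta)|\le h^2$. Using $M\Psi(\zeta)=\Psi(\theta)$, we get
\begin{align*}
F(1,\theta)-F(s,\theta)&=(1-s)\,\alpha\,\bigl[\alpha(1+s)+2(\beta\cdot\theta-\Psi(\theta))\bigr]\\
&\ge(1-s)\,\alpha(\alpha-2h^2)\ge0.32(1-s).
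\end{align*}
Hence $F(s,\theta)\le\varphi(\tau)$, that is, $\sigma_1(\hat\delta)\le\varphi(\tau)$. Lemma~\ref{l2} gives $\hat\sigma\ge\varphi(\tau)$.
\end{proof}

For Theorem~\ref{t2} we need a cubic correction of the linear estimate.

\begin{lem}\label{l3}
Let $R(1)=1$. Suppose that stacked functions $w_1,w_2,w_3$ are supported on three disjoint groups of sensors, and that for $i=1,2,3$ and all admissible pairs
\[
\|w_i\|\le1,\qquad|\ip{w_i}{Hx}|\le\|f\|,\qquad\ip{w_i}{\hat u}=\lambda>0 .
\]
Then $\hat\sigma\le1-\lambda^6/30$.
\end{lem}

\begin{proof}
Put $\alpha=\|g\|$. Applying the hypothesis to $(p,g)$ gives $\lambda\le\alpha\le1$. For $c>0$ consider
\[
\delta(y)=\ip{\hat u}y-c\prod_{i=1}^3\ip{w_i}y .
\]
Fix a pair with $\|f\|\le1$ and a noise. The covariance operator $V$ of $\eta$ is block diagonal, so $0\le V\le I$. Write $\ip gf=\alpha s$. Since $\delta$ is odd, we may assume $s\in[0,1]$. Put
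\[
\theta_i=\ip{w_i}{Hx},\quad b_i=\ip{V\hat u}{w_i},\quad d_0=\alpha\sqrt{1-s^2},\quad d_1=\ip{(I-V)\hat u}{\hat u}^{1/2}.
\]
We have $|\theta_i|\le1$ and $M\ip{w_i}y^2\le2$. By \eqref{riesz} and independence,
\begin{gather*}
M[\delta-\ell(x)]^2\le1-d_0^2-d_1^2+2cJ+8c^2,\\
J=(\alpha s\theta_1-b_1)\theta_2\theta_3-b_2\theta_1\theta_3-b_3\theta_1\theta_2 .
\end{gather*}

First, $|b_i-\lambda|\le\|(I-V)\hat u\|\le d_1$. Second, the hypothesis applied to $(\alpha x-sp,\alpha f-sg)$ gives $|\alpha\theta_i-s\lambda|\le d_0$. Since $\lambda(1-s)\le\lambda(1-s^2)\le d_0$, it follows that
\[
|\alpha s\theta_1-\lambda|\le2d_0,\qquad\lambda|\theta_i-\lambda/\alpha|\le|\alpha\theta_i-\lambda|\le2d_0 .
\]
The last inequality yields $\lambda\theta_i\theta_k\ge\lambda^3/\alpha^2-4d_0\ge\lambda^3-4d_0$. Therefore
\[
J\le2d_0+3d_1-\lambda(\theta_1\theta_3+\theta_1\theta_2)\le-2\lambda^3+10d_0+3d_1 .
\]
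Maximizing over $d_0$ and $d_1$ bounds the error by $1-4c\lambda^3+117c^2$. Take $c=2\lambda^3/117$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t2}}]
Rescale $\ell$ so that $R(1)=1$.

(a) Split $p=p_0+p_1$ according to the spectral subspaces of $C$ for $[0,\frac12]$ and $(\frac12,1]$. Let $g_0,g_1$ be the corresponding inputs, and put $a_i=[p_i,p_i]^{1/2}$, so that $\ell(p_i)=a_i^2$. By the spectral theorem and \eqref{chi},
\[
a_0^2+a_1^2=1,\qquad g_0\perp g_1,\qquad\|Hp_0\|^2+\|g_1\|^2\le2\chi .
\]
Fix $\rho\in(0,1)$ and put $L=\sqrt\rho/\|g_1\|$. Take the random state
\[
x=s\sqrt{1-\rho}\;p_0/a_0+\vartheta p_1 .
\]
Here $s$ is a uniform sign, and $\vartheta$ is independent of $s$ with density $L^{-1}\cos^2(\pi\vartheta/2L)$ on $[-L,L]$. A summand with $a_i=0$ is omitted. If $g_1=0$, we take $L$ arbitrary and let it tend to infinity. The input has energy at most $1$.

Let $\eta_j$ be the sum of two independent centred Gaussian noises: one of variance $\rho$ along $H_jp_0$, and one of variance $1-\rho$ along $H_jp_1$. A noise is omitted if its direction is zero. The Bayes error can only decrease if the two summands of the signal are observed separately, each with its own noise. These two experiments are independent, so their Bayes errors add.

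The first experiment has signal-to-noise ratio $S=(1-\rho)\|Hp_0\|^2/(\rho a_0^2)$. The Bayes error for $s$ is $1-M\tanh(S+\sqrt S\,Z)$, with $Z$ standard normal. This is at least $1-S$, since $\tanh$ is odd and $1$-Lipschitz. So the first experiment contributes at least
\[
(1-\rho)a_0^2-\|Hp_0\|^2/\rho .
\]

The second is a Gaussian shift model with Fisher information $\mathcal I\le a_1^2/(1-\rho)$. For our prior, the van Trees inequality \cite{GL} states that every estimate of $\vartheta$ has Bayes error at least $(\mathcal I+\pi^2/L^2)^{-1}$. So this experiment contributes at least
\[
\frac{a_1^4}{a_1^2/(1-\rho)+\pi^2\|g_1\|^2/\rho}\ge(1-\rho)a_1^2-\frac{\pi^2\|g_1\|^2}\rho .
\]

Adding, we get $\Delta\le\rho+2\pi^2\chi/\rho$. For $\rho\ge1$ this bound is trivial. Minimizing over $\rho>0$ gives $\Delta\le2\pi\sqrt{2\chi}\le9\sqrt\chi$.

Now suppose that at most two of the $H_jp$ are nonzero. If $g\ne0$, Lemma~\ref{l2} with $x=p/\|g\|$ and \eqref{phi} give $\hat\sigma\ge1/(\|g\|^2+\|\hat u\|^2)=1$. If $g=0$, then $(I-C)p=0$, so $\chi=0$ and again $\Delta=0$.

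(b) Here $f\mapsto Hx$ is well defined and bounded. Apply Lemma~\ref{l3} to suitable small multiples of three nonzero blocks $H_jp$.

(c) Let $\chi>0$ and put $w=H(I-C)p/\sqrt\chi$. By \eqref{chi}, $\ip w{\hat u}=\sqrt\chi$ and $\|w\|^2=[C(I-C)^2p,p]/\chi\le1$. Cauchy's inequality for the form of $I-C$ gives
\[
\sqrt\chi\,|\ip w{Hx}|=|[(I-C)Cp,x]|\le[(I-C)C^2p,p]^{1/2}\|f\|\le\sqrt\chi\,\|f\| .
\]
Divide the sensors into three groups containing fractions $\nu_i\ge\lfloor N/3\rfloor/N\ge1/5$ of them. Let $w_i$ be the restriction of $w$ to the $i$-th group, divided by $\sqrt5\,\nu_i$. All blocks of $w$ coincide, and so do all blocks of $Hx$. Hence $\|w_i\|\le1$ and $\ip{w_i}{Hx}=\ip w{Hx}/\sqrt5$. Lemma~\ref{l3} with $\lambda^2=\chi/5$ gives $\Delta\ge\chi^3/3750$.

Finally, in Example~1 we have $\chi\sim3\tau^2$ and $\Delta\sim4\tau^6$ as $\tau\to0$. So the exponent $3$ cannot be lowered.
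\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t3}}]
The numbers $\Gamma_k=\Gamma_k(\Lambda)$ are finite by \eqref{Rq}.

\emph{Lower bounds.} We use a constrained risk argument, as in \cite{BL}. Suppose that $\sigma_q(\delta)\le cR(q)$ for all $q\in[1,\Lambda]$. Fix such a $q$ and a pair with $\|f\|^2\le q$. With zero noise we get $[\ell(x)-\delta(Hx)]^2\le cR(q)$.

Next take the zero state. Put $\tau^2=\|Hx\|^2/N$, and let the $\eta_j$ be independent with
\[
\eta_j=H_1x\ \text{ with probability }\frac1{1+\tau^2},\qquad\eta_j=-\frac{H_1x}{\tau^2}\ \text{ otherwise}.
\]
If $\tau=0$, take $\eta_j=0$. These noises satisfy \eqref{noise}, and $y=Hx$ with probability $(1+\tau^2)^{-N}$. Hence $\delta(Hx)^2\le cR(1)(1+\tau^2)^N$. The two inequalities give
\[
\ell(x)^2\le2c\bigl[R(q)+R(1)(1+\tau^2)^N\bigr],
\]
so $c\ge\Gamma_N/2$. If $\delta=\ip u\cdot$, then \eqref{linerr} gives $\delta(Hx)^2\le cR(1)\|Hx\|^2$, and in the same way $c\ge\Gamma_1/2$.

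\emph{Upper bound.} We use block averages, as in the median-of-means method \cite{NY}, but combine them by multiplication. For each $k=1,\dots,N$ fix a partition of the sensors into $k$ groups of sizes $n_{ki}\ge N/(2k)$. For a stacked function $r$, let $\bar r_{ki}$ be the average of its blocks over the $i$-th group. Put
\[
W(r):=1+\sum_{k=1}^N2^{-k}\prod_{i=1}^k\frac{1+n_{ki}\|\bar r_{ki}\|^2}2 .
\]
By \eqref{noise}, $MW(\eta)\le2$. For an admissible pair with $\|f\|^2\le\Lambda$, put $q_f=\max(1,\|f\|^2)$ and
\[
\varrho_{x,f}(y):=\bigl(408\,\Gamma_N\,R(q_f)\,W(y-Hx)\bigr)^{1/2}.
\]
We claim that for every $y$ and any two such pairs,
\begin{equation}\label{pair}
|\ell(x)-\ell(\tilde x)|\le\varrho_{x,f}(y)+\varrho_{\tilde x,\tilde f}(y).
\end{equation}

Assume $q_f\ge q_{\tilde f}$. Write $W=W(y-Hx)$, $\tilde W=W(y-H\tilde x)$ and $S=\|H(x-\tilde x)\|^2$. In every group, the averages of the two residuals differ by $H_1(x-\tilde x)$, whose squared norm is $S/N$. The terms with $k=1$ therefore give $S\le8(W+\tilde W)$. For general $k$, the triangle inequality and $(1+a^2)(1+b^2)\ge(a+b)^2$ give
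\[
W\tilde W\ge4^{-k}\prod_{i=1}^k\frac{n_{ki}S}{4N}\ge\Bigl(\frac S{32k}\Bigr)^k .
\]
Using $\binom Nk\le(eN/k)^k$, $W\ge1$ and $32e<100$, we obtain
\begin{align*}
W\Bigl(1+\frac S{200WN}\Bigr)^N&\le W+\frac S{200}+\frac1W\sum_{k=2}^N\Bigl(\frac{eS}{200k}\Bigr)^k\\
&\le W+0.04(W+\tilde W)+\tilde W\sum_{k\ge2}2^{-k}=1.04W+0.54\tilde W .
\end{align*}
The pair $(x-\tilde x,f-\tilde f)/\sqrt{200W}$ has input energy at most $q_f$. Apply \eqref{Gam} to it. Since $R$ is nondecreasing,
\begin{align*}
\ell(x-\tilde x)^2&\le200\,\Gamma_N\bigl[R(q_f)W+R(1)(1.04W+0.54\tilde W)\bigr]\\
&\le\varrho_{x,f}(y)^2+\varrho_{\tilde x,\tilde f}(y)^2 .
\end{align*}
This proves \eqref{pair}.

In analogy with McShane's extension formula \cite{Mc}, define
\[
\delta(y):=\inf\{\ell(x)+\varrho_{x,f}(y):\ (x,f)\text{ admissible},\ \|f\|^2\le\Lambda\}.
\]
This function is upper semicontinuous, hence Borel. By \eqref{pair} it is finite, and $|\delta(y)-\ell(x)|\le\varrho_{x,f}(y)$ for every pair with $\|f\|^2\le\Lambda$. For the true pair $y-Hx=\eta$, so
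\[
M[\delta(y)-\ell(x)]^2\le816\,\Gamma_NR(q_f).
\]
Thus $\sigma_q(\delta)\le816\,\Gamma_NR(q)$ for all $q\in[1,\Lambda]$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{c1}}]
Fix $k\ge1$ and put $T_q=1+k(q^{\gamma/k}-1)$. This is increasing in $q$, and for $q\ge1$
\begin{equation}\label{T}
1\le T_q\le q^\gamma,\qquad q^\gamma+1\le(1+T_q/k)^k\le eq^\gamma .
\end{equation}
It suffices to show that $\Gamma_k(\Lambda)\asymp T_\Lambda^{1-\gamma}$, and then to take $k=N$ and $k=1$.

Let $\|f\|^2\le q$ and $S=\|Hx\|^2$. By \eqref{Rq}, $\ell(x)^2\le2R(q)$ if $S\le1$, and $\ell(x)^2\le2R(1)S$ if $S\ge q$. In both cases the quotient in \eqref{Gam} is at most $2$. For $1<S<q$, \eqref{Rq} gives
\[
\ell(x)^2\le2SR(q/S)\lesssim q^\gamma S^{1-\gamma}.
\]
If $S\le T_q$, the quotient is therefore $\lesssim T_q^{1-\gamma}$. If $S>T_q$, convexity and \eqref{T} give $(1+S/k)^k-1\ge q^\gamma S/T_q$. The quotient is then $\lesssim T_qS^{-\gamma}\le T_q^{1-\gamma}$.

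Conversely, put $T=T_\Lambda$. Take a maximizer in \eqref{Rq} for $q=\Lambda/T\ge1$, scaled so that the denominator there equals $T$. Then $\|f\|^2\le\Lambda$, $\|Hx\|^2\le T$ and $\ell(x)^2=TR(\Lambda/T)\gtrsim\Lambda^\gamma T^{1-\gamma}$. By \eqref{T}, the denominator in \eqref{Gam} at $q=\Lambda$ is $\lesssim\Lambda^\gamma$. Hence $\Gamma_k(\Lambda)\gtrsim T^{1-\gamma}$.
\end{proof}

\end{document}
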